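\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the Limits of CVOD-based Column Selection\\ with Optimal Partitions and Equal Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Column selection based on the Centroidal Voronoi Orthogonal Decomposition (\textsf{CVOD}) divides the columns of a matrix $A$ into $k$ sets and takes a prescribed number from each. Emelianenko and Oldaker bounded its error in terms of the \textsf{CVOD} energy. We determine, up to absolute constants, what can be guaranteed when this energy is globally minimized and each set may supply $r/k$ columns. For matrices of rank at most $r$, which some $r$ columns reproduce exactly, the best selection captures in the worst case a fraction of $\|A\|_F^2$ of order $1/k+(r\log r)^{-1/2}$. If the best rank-$r$ approximation may miss a fraction $\tau\le1/2$ of $\|A\|_F^2$, the second term becomes $\min\{(r\log r)^{-1/2},\tau^{-1/3}(r\log r)^{-2/3}\}$. The examples have polynomial size and apply to every selection rule. Randomly pivoted QR attains the matching guarantee in expectation. At an arbitrary fixed point of Lloyd's method, only the term $1/k$ survives.
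\end{abstract}

\section{Introduction}

Approximating a matrix by a few of its own columns gives a reduced model that can be read in terms of the original data. For large matrices it is attractive to cluster the columns first and to select within each cluster. Emelianenko and Oldaker \cite{EO1,EO2} developed this approach using the Centroidal Voronoi Orthogonal Decomposition (\textsf{CVOD}) \cite{DG}, which fits a low-dimensional subspace to each of $k$ clusters. In \cite{EO2} they bound the error of the resulting method, \textsf{CVOD+CSSP}, by a data-dependent multiple of the clustering energy. This suggests that better partitions should give better columns, and it raises the question of how good the columns are when the partition is the best possible.

We answer this question when every cluster has the same dimension and quota $d=r/k$, the choice made in the experiments of \cite{EO1}. Suppose that the best rank-$r$ approximation misses at most a fraction $\tau\le1/2$ of $\|A\|_F^2$. With a globally optimal partition and the best columns it allows, the fraction of $\|A\|_F^2$ captured in the worst case is of order
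\begin{equation}\label{eq:law}
\frac1k+\theta,\qquad
\theta=\min\{R^{-1/2},\ \tau^{-1/3}R^{-2/3}\},\qquad R=r\log r,
\end{equation}
where $\theta=R^{-1/2}$ if $\tau=0$. Thus, for large $k$, solving both stages exactly can lose almost all of a matrix of rank at most $r$. An arbitrary partition already allows a fraction of order $1/k$. For small $\tau$, optimizing the partition therefore improves the order of the worst case precisely when $k\gg\sqrt{r\log r}$.

Sections 2 and 3 review the selection problem, related work and the algorithms. Section 4 constructs the examples and proves the matching guarantee. Section 5 concludes.

\section{The Column-Subset Selection Problem (CSSP)}

Let $A\in\R^{m\times n}$ be nonzero, let $r\le m$, and let $A_r$ be the rank-$r$ truncated SVD of $A$. The CSSP asks for a matrix $C$ of $r$ columns of $A$ with small error $\|(I-CC^\dagger)A\|_F$. We work with the \emph{captured fraction}
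$$\kappa(A,C)=\frac{\|CC^\dagger A\|_F^2}{\|A\|_F^2}=1-\frac{\|(I-CC^\dagger)A\|_F^2}{\|A\|_F^2},$$
and say that $A$ has \emph{tail at most $\tau$} if $\|A-A_r\|_F^2\le\tau\|A\|_F^2$.

Without constraints, some $r$ columns have squared error at most $(r+1)\|A-A_r\|_F^2$ \cite{DRVW}. A practical method is to sample columns in proportion to their squared residual norms. This is known as adaptive sampling or randomly pivoted QR (\textsf{RPQR}) \cite{DV,CETW}.

Apart from \cite{EO1,EO2}, the closest work concerns random or adversarial partitions. Altschuler et al.\ \cite{ABF} bound the norm captured by distributed greedy selection on a random partition, with oversampling and a dependence on conditioning. They also show that an adversarial partition can defeat such a scheme. Bhaskara et al.\ \cite{BMP} prove that CSSP with quotas on a given partition is hard to approximate. In our setting the partition is determined by the matrix, and the obstruction does not depend on running time. We know of no earlier lower bound of this kind.

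\section{CVOD-based CSSP}

Throughout, $k\ge2$, $d\ge1$ and $r=kd$.

\medskip
\noindent\textbf{Notation: }A set of columns is identified with the matrix it forms. All projectors are orthogonal, and $P_X$ is the projector onto a subspace $X$. We write $t_+=\max\{t,0\}$, and $\log$ is the natural logarithm. Constants in $O(\cdot)$ are absolute.

\subsection{CVOD}

A \emph{configuration} consists of a partition $V_1,\ldots,V_k$ of the columns of $A$ (the Voronoi sets) and projectors $\Theta_1,\ldots,\Theta_k$ of rank $d$ (the centroids). Its energy is
$$\mathcal G=\sum_{i=1}^k\|(I-\Theta_i)V_i\|_F^2.$$
Lloyd's method alternates between fitting each $\Theta_i$ to $d$ leading left singular vectors of $V_i$ and sending each column to a nearest centroid.

A configuration, or its partition, is \emph{optimal} if it minimizes $\mathcal G$ globally. It is \emph{swap-stable} if $\mathcal G$ cannot be lowered by replacing one centroid with any rank-$d$ projector and then reassigning columns. Optimal configurations are swap-stable. In a swap-stable configuration every column belongs to a nearest centroid, and each $\Theta_i$ projects onto $d$ leading left singular vectors of $V_i$.

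\subsection{Partitioned CSSP with Random Pivoting}

Call $C$ \emph{admissible} if it contains at most $d$ columns from each $V_i$. The routine \textsf{PartitionedCSSP} of \cite{EO2} visits the sets in turn, projects away the columns already chosen, and applies a given CSSP algorithm to what remains. Its output is always admissible. With \textsf{RPQR} as the inner algorithm it reads as follows.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm:} \textsf{PartitionedRPQR}\\[3pt]
\textbf{Data:} A column partition $V_1,\ldots,V_k$ and a quota $d$.\\
\textbf{Result:} An admissible matrix $C$, initially empty.\\[3pt]
For $i=1,\ldots,k$, repeat the following step $d$ times. Set $Q=I-CC^\dagger$. If $QV_i\ne0$, draw $x\in V_i$ with probability $\|Qx\|^2/\|QV_i\|_F^2$ and append it to $C$.
\end{minipage}}
\end{center}

\section{Analysis}

We first recall the result whose limits we study, specialized to equal dimensions.

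\begin{theorem}[{\cite[Theorems 3--5 and their proofs]{EO2}}]\label{thm:EO}
Let $r<\operatorname{rank}(A)$, let $C=[C_1\cdots C_k]$ be a full-column-rank output of \textsf{CVOD+CSSP}, and let $\mathcal G^*$ be the final energy. With $\zeta=\max_i(1+\|C_i^\dagger\|_2\|V_i\|_2)$,
$$\|(I-CC^\dagger)A\|_F^2\le\zeta^2\mathcal G^*\le\zeta^2\left(\|A-A_r\|_F^2+\Big(1-\frac1k\Big)\|A_r\|_F^2\right).$$
\end{theorem}

Since $\zeta\ge2$, the last expression exceeds $\|A\|_F^2$. To obtain a guarantee on $\kappa$ one must remove $\zeta$, and the question is then what can stand in place of $1/k$. We collect some lemmas, construct the examples, and then prove bounds in both directions.

\subsection{Preliminaries}

The first lemma measures the progress of \textsf{PartitionedRPQR}. It is in the spirit of the marginal-gain estimate for greedy selection in \cite{ABF}.

\begin{lemma}\label{lem:progress}
Let $C$ be the output of \textsf{PartitionedRPQR}, and put $w_i=\|V_i\|_F^2$ and $f_i=\E\|CC^\dagger V_i\|_F^2$. Suppose $SV_i=MT\neq0$ for a fixed projector $S$ and fixed matrices $M,T$, and let $a=\|SV_i\|_F^2$. Then each of the $d$ steps in $V_i$ increases $\E\|(I-Q)M\|_F^2$ by at least
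$$\frac{a\,(\sqrt a-\sqrt{f_i})_+^2}{w_i\|T\|_F^2}.$$
\end{lemma}

\begin{proof}
Choosing $x$ increases $\|(I-Q)M\|_F^2$ by $\|M^TQx\|^2/\|Qx\|^2$. Given $Q$, the mean increase is therefore at least $\|M^TQV_i\|_F^2/w_i$, and this also holds if $QV_i=0$. Moreover,
$$\|T\|_F\|M^TQV_i\|_F\ge\langle SV_i,QV_i\rangle=a-\langle SV_i,(I-Q)V_i\rangle\ge a-\sqrt a\,\|CC^\dagger V_i\|_F.$$
The function $t\mapsto(\sqrt a-t)_+^2$ is convex and nonincreasing, and $\E\|CC^\dagger V_i\|_F\le\sqrt{f_i}$. Jensen's inequality finishes the proof.
\end{proof}

The next lemma is an exchange argument of the type used in local search for $k$-means \cite{KMN}. It is the source of the logarithm in \eqref{eq:law}.

\begin{lemma}\label{lem:split}
In a swap-stable configuration, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of some $V_i$, with $\sigma_{d+1}>0$. Then for every $j$,
$$\|\Theta_jV_j\|_F^2\ge\frac{3\sigma_{d+1}^2}{8\,\big(6+\log_2(\sigma_d^2/\sigma_{d+1}^2)\big)}.$$
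\end{lemma}

\begin{proof}
The case $j=i$ is clear, so let $j\ne i$. Choose left singular vectors $u_l$ of $V_i$ such that $\Theta_i$ projects onto $u_1,\ldots,u_d$. For $x\in V_i$ write $\alpha=\langle x,u_d\rangle$ and $\beta=\langle x,u_{d+1}\rangle$. Let $h=\lceil\log_4(2\sigma_d^2/\sigma_{d+1}^2)\rceil$.

The columns with $|\beta|<2^{-h}|\alpha|$ contribute at most half of $\sum\beta^2=\sigma_{d+1}^2$. Divide the other columns into $2h+3$ classes: one with $|\beta|\ge2|\alpha|$, and one with $\beta/(s\alpha)\in[1,2)$ for each $s\in\{\pm1,\pm2^{-1},\ldots,\pm2^{-h}\}$. For the first class, replace $u_d$ by $u_{d+1}$ in the basis of $\Theta_i$. For class $s$, replace it by the unit vector along $u_d+su_{d+1}$. In the squared distance from $x$ to the centroid, the term $\beta^2$ then becomes $\alpha^2$ or $(\beta-s\alpha)^2/(1+s^2)$, respectively. On the corresponding class this is at most $\beta^2/4$.

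Hence one of these projectors saves at least $3\sigma_{d+1}^2/(8(2h+3))$ on its class. Using it in place of $\Theta_j$ raises the cost of $V_j$ by at most $\|\Theta_jV_j\|_F^2$. The claim follows from swap-stability and $2h+3\le6+\log_2(\sigma_d^2/\sigma_{d+1}^2)$.
\end{proof}

The remaining lemmas are used for the examples.

\begin{lemma}\label{lem:sphere}
Let $v$ be uniform on the unit sphere of $\R^d$, and let $\xi=v^TSv$ with $0\preceq S\preceq I$. Put $\mu=\E\xi$ and $\delta=1-\mu$. For $p\ge4$,
\begin{enumerate}
\item[(a)] $\E(1-\xi)^2\le3\delta^2$ and $\E\xi^2\le\mu-\mu\delta/2$;
\item[(b)] $\E\xi^{p/2}\le\mu-\frac{\mu}{32}\min\{1,p\delta\}$;
\item[(c)] $\E\xi^{p/2}\le2\mu(p\delta)^{-1/4}$ if $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $0<\mu<1$. Write $\eta=1-\xi$, and note that $\xi^{p/2}\le\xi e^{-p\eta/4}$.

(a) We have $\E\xi^2=((\tr S)^2+2\tr S^2)/(d(d+2))$. Applying this identity to $I-S$ gives the first bound. Since $\tr S^2\le\tr S=d\mu$, it also gives $\E\xi^2\le\mu-\frac d{d+2}\mu\delta$. This proves the second bound for $d\ge2$. For $d=1$ we have $\E\xi^2=\mu-\mu\delta$.

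(b) By (a), $g=\E\xi\eta\ge\mu\delta/2$. Also $\E\xi\eta^2\le12\delta g$. Indeed, for $\delta\ge1/2$ this follows from $\eta\le1$, and otherwise from $\E\eta^2\le3\delta^2$ and $g\ge\delta/4$. By $e^{-t}\le1/(1+t)$ and Cauchy--Schwarz,
$$\mu-\E\xi^{p/2}\ge\E\frac{p\xi\eta}{4+p\eta}\ge\frac{pg^2}{4g+p\,\E\xi\eta^2}\ge\frac{\mu p\delta}{8+24p\delta}\ge\frac\mu{32}\min\{1,p\delta\}.$$

(c) Take $S=\operatorname{diag}(s_i)$ and $v=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. Let $W=\sum_i(1-s_i)\gamma_i^2$. Since $v$ and $\|\gamma\|$ are independent,
$$\E[\xi\eta^{-1/4}]\;\E\|\gamma\|^{3/2}=\sum_is_i\E[\gamma_i^2W^{-1/4}]\le d\mu\,\E W^{-1/4}\le d\mu(d\delta)^{-1/4}\,\E|\gamma_1|^{-1/2}.$$
The first inequality holds because $W^{-1/4}$ is nonincreasing in $\gamma_i^2$. The second follows by convexity, since $W/(d\delta)$ is a convex combination of the $\gamma_i^2$. By concavity,
$$\E\|\gamma\|^{3/2}\ge d^{3/4}\E|\gamma_1|^{3/2}=\tfrac12d^{3/4}\E|\gamma_1|^{-1/2}.$$
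Thus $\E[\xi\eta^{-1/4}]\le2\mu\delta^{-1/4}$. Now use $e^{-p\eta/4}\le(p\eta)^{-1/4}$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $X\perp Y$ be subspaces with $\dim X=d$, and let $u>0$. Let $x=\sqrt u\,\omega+y$, where $\omega$ is uniform on the unit sphere of $X$ and $y$ is an independent vector of independent random signs in an orthonormal basis of $Y$. Let $P$ be a rank-$d$ projector and let $v$ be uniform on the unit sphere of its range. Put $\xi=\|P_Xv\|^2$ and $\chi=\|P_Yv\|^2$. For every integer $p\ge1$,
$$\E\|Px\|^{2p}\le\E\big(u\xi+(d+2p-2)\chi\big)^p,$$
with equality for $p=1$.
\end{lemma}

\begin{proof}
A coordinate of a uniform unit vector in $\R^d$ has $2p$-th moment $M_p=(2p-1)!!/\prod_{i=0}^{p-1}(d+2i)$. Taking $v$ independent of $x$, we have $M_p\|Px\|^{2p}=\E_v\langle v,x\rangle^{2p}$.

Fix $v$. The odd moments of $\langle v,y\rangle$ vanish. Termwise comparison with a Gaussian vector gives $\E\langle v,y\rangle^{2l}\le(2l-1)!!\,\chi^l$, with equality for $l\le1$. Therefore
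\begin{align*}
\frac{\E_x\langle v,x\rangle^{2p}}{M_p}&\le\sum_{l=0}^p\binom{2p}{2l}(2l-1)!!\,\frac{M_{p-l}}{M_p}(u\xi)^{p-l}\chi^l\\
&=\sum_{l=0}^p\binom pl(u\xi)^{p-l}\chi^l\prod_{i=p-l}^{p-1}(d+2i).
\end{align*}
Bound each factor of the product by $d+2p-2$ and average over $v$.
\end{proof}

\begin{lemma}\label{lem:pad}
Let $B\in\R^{r\times n}$ with $n\ge r$, let $\epsilon\ge0$, and put $A=\left[\begin{smallmatrix}B\\ \epsilon I_n\end{smallmatrix}\right]$. Every optimal partition for $A$ is optimal for $B$. If $\epsilon>0$, each of its sets has at least $d$ columns. If $C$ consists of at most $r$ columns of $A$, and $G$ consists of the corresponding columns of $B$, then
$$\|CC^\dagger A\|_F^2\le\tr(HBB^T)+2r\epsilon^2,\qquad H=G(G^TG+\epsilon^2I)^\dagger G^T.$$
\end{lemma}

\begin{proof}
The least energy of a set of $n_i$ columns is the sum of the $(n_i-d)_+$ smallest eigenvalues of its Gram matrix. Passing from $B$ to $A$ therefore adds $\epsilon^2\sum_i(n_i-d)_+$ to the energy of a partition. The sum is at least $n-r$, with equality exactly when all $n_i\ge d$. Some optimal partition for $B$ has this property, since moving a column from a set with $n_i>d$ to a set with $n_j<d$ cannot raise the energy. This proves the first two claims.

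The last claim is immediate for $\epsilon=0$. For $\epsilon>0$ it follows from
$$\|CC^\dagger A\|_F^2=\tr\big[(G^TG+\epsilon^2I)^{-1}(G^TBB^TG+2\epsilon^2G^TG+\epsilon^4I)\big].$$
\end{proof}

\subsection{Construction of the Examples}

The examples contain $J$ \emph{clouds} and $k-J$ \emph{decoys}. The clouds spread their norm over a space of dimension comparable to $r$. They are built so that an additional centroid would reduce their energy only slightly. The decoys are orthogonal to the clouds and are just heavy enough to hold the remaining centroids. As a result, only $Jd$ columns can be selected from the clouds.

In this subsection $\tau\in[0,1/2]$, $\theta$ is given by \eqref{eq:law}, and $k\ge k_0$ for a sufficiently large absolute constant $k_0$. Each cloud has $L$ layers. Layer $l$ has a scale $u_l$, a weight $\nu_l$ and an auxiliary parameter $\lambda_l$. We also need unit vectors $z_1,\ldots,z_{k-J}\in\R^h$ with $|\langle z_g,z_{g'}\rangle|\le1/2$ for $g\ne g'$.

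\medskip
\noindent\textbf{Case I: $d\ge k$.} Put
$$J=L=1,\quad p=\lceil\sqrt r\,\rceil,\quad u_1=d+4p,\quad\nu_1=1,\quad\lambda_1=u_1/p.$$
Let $h=\lceil\sqrt k\,\rceil+1$, and choose the $z_g$ among the vectors $(e_a\pm e_b)/\sqrt2$ with $a<b$.

\medskip
\noindent\textbf{Case II: $d<k$.} Put
$$J=\lceil k\theta\rceil,\quad L=\lfloor\tfrac15\log_{16}k\rfloor,\quad p_l=16^l(d+\lceil\log k\rceil),\quad u_l=9p_l,$$
$$(\nu_l,\lambda_l)=(1,4^{l-L})\ \text{ for }1\le l<L,\qquad(\nu_L,\lambda_L)=(500,9).$$
Let $h=2\lceil k/3\rceil$. Take three lines at mutual angles of $60^\circ$ in each of $h/2$ orthogonal planes, and choose the $z_g$ on distinct lines. Then $\sum_gz_gz_g^T\preceq\frac32I$.

\medskip
In both cases let $\lambda=\sum_l\nu_l\lambda_l$, and take an orthogonal decomposition
$$\R^r=X_0\oplus X_1\oplus\cdots\oplus X_J\oplus Y,\qquad X_0=\R^h\otimes\R^d,\qquad\dim X_j=d\quad(j\ge1).$$
Write $Z_g=z_g\otimes\R^d\subset X_0$, $X=X_1\oplus\cdots\oplus X_J$ and $N=\dim Y$. For $k\ge k_0$ we have
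$$J\le\sqrt k+1,\quad JL\le k,\quad N\ge r/4,\quad\lambda\ge\lambda_L\ge4,\quad\lambda_L+2\le u_L\le r.$$

Let $\nu$ be the weighted sum of the following probability measures, which we call its components. We also assign a \emph{price} $\pi(x)$ to each point of their supports.
\begin{itemize}
\item Layer $l$ of cloud $j$, for $1\le l\le L$ and $1\le j\le J$, is the law of $\sqrt{u_l}\,\omega+y$ from Lemma \ref{lem:moment} for the pair $X_j,Y$. It has weight $\nu_l$ and price $u_l-\lambda_l$.
\item Decoy $g$, for $1\le g\le k-J$, is uniform on the unit sphere of $Z_g$. It has weight $5\lambda$ and price $4/5$.
\end{itemize}
There are at most $2k$ components, their total weight is $O(r)$, and $\|x\|^2\le2r$ on their supports. With $\bar u=\sum_l\nu_lu_l$ and $\bar\nu=\sum_l\nu_l$,
\begin{equation}\label{eq:Sigma}
\Sigma=\int xx^T\,d\nu=\frac{\bar u}dP_X+J\bar\nu P_Y+\frac{5\lambda}d\sum_gP_{Z_g}.
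\end{equation}

For rank-$d$ projectors define
$$F(P_1,\ldots,P_k)=\int\max_i\|P_ix\|^2\,d\nu,\qquad\Gamma(P)=\int\big(\|Px\|^2-\pi(x)\big)_+\,d\nu.$$
Minimizing the energy for $\nu$ is the same as maximizing $F$. The $k$ projectors onto $X_1,\ldots,X_J$ and $Z_1,\ldots,Z_{k-J}$ attain
$$F_0=J\bar u+5\lambda(k-J)=\int\pi\,d\nu+k\lambda.$$
We certify their optimality by proving $\Gamma(P)\le\lambda$ for every $P$. This use of prices comes from the dual of the $k$-median linear program \cite{JV}, and it was applied to planted clusterings in \cite{ABC}. The main step is to bound the contribution of one cloud.

\begin{lemma}\label{lem:cloud}
Let $P$ be a rank-$d$ projector and let $1\le j\le J$. Put $\mu=\tr(PP_{X_j})/d$ and $b=\tr(PP_Y)/d$. The contribution of cloud $j$ to $\Gamma(P)$ is at most
$$\lambda\left(\mu-\frac{\mu(1-\mu)}{60}+\frac b{2J}\right).$$
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{lem:moment} for $X_j,Y$, so that $\E\xi=\mu$, $\E\chi=b$ and $\xi+\chi\le1$. Let $\delta=1-\mu$. Bernoulli's inequality gives $(t-u+u/p)_+\le(u/p)(t/u)^p$ for $t\ge0$. Hence
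\begin{equation}\label{eq:tangent}
\E\big(\|Px\|^2-u+u/p\big)_+\le\frac up\,\E(\xi+q\chi)^p,\qquad q=\frac{d+2p-2}u.
\end{equation}
We also have $\xi+\chi/3\le\max\{\sqrt\xi,\frac23\chi\}$. For $\xi\ge1/4$ this follows from $\sqrt\xi-\xi\ge(1-\xi)/3$, and for $\xi\le1/4$ from $\xi\le\sqrt\xi/2$. Thus, for every $p\ge1$,
\begin{equation}\label{eq:power}
(\xi+\chi/3)^p\le\xi^{p/2}+(2/3)^p\chi.
\end{equation}

\emph{Case I.} Since $p\ge\sqrt r\ge k$, we have $u_1/p^2\le5/k$. Hence $q^{p/4}\le e^{-p^2/(2u_1)}\le e^{-k/10}\le1/3$. Convexity gives $(\xi+q\chi)^{p/4}\le\xi+q^{p/4}\chi\le\xi+\chi/3$. By \eqref{eq:power} with exponent $4$, we get $(\xi+q\chi)^p\le\xi^2+\chi/2$. Now apply \eqref{eq:tangent} and Lemma \ref{lem:sphere}(a).

\emph{Case II.} Let $s_l=\|Px\|^2-u_l$ for $x$ drawn from layer $l$, and put $t=\min\{1,p_L\delta\}\ge\delta$. For the pair $(u_l,p_l)$ we have $q\le1/3$ and $\lambda_l\le9=u_l/p_l$. Therefore
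\begin{equation}\label{eq:layer}
\E(s_l+\lambda_l)_+\le9\,\E\xi^{p_l/2}+9(2/3)^{p_l}b.
\end{equation}
The terms containing $b$, weighted and summed over all layers, total at most $3\lambda(2/3)^{p_1}b\le\lambda b/(2J)$, because $p_1\ge16\log k$. We set them aside and divide the layers into three groups.

By \eqref{eq:layer} and Lemma \ref{lem:sphere}(b), layer $L$ contributes at most $4500\mu-140\mu t$.

Next consider the layers $l<L$ with $p_l\delta>1$. If there are any, then $t=1$. By \eqref{eq:layer} and Lemma \ref{lem:sphere}(c), they contribute at most $18\mu\sum(p_l\delta)^{-1/4}\le36\mu t$.

Finally consider the layers $l<L$ with $p_l\delta\le1$. If there are any, then $\mu\ge15/16$. Lemma \ref{lem:moment} with exponents $1$ and $2$ gives $\E s_l=db-u_l\delta\le0$ and
$$\E s_l^2\le\E\big[(u_l(1-\xi)-(d+2)\chi)^2+4u_l\chi\big]\le3u_l^2\delta^2+4u_l\delta\le279\,p_l\delta.$$
Here we used $0\le(d+2)\chi\le u_l(1-\xi)$ and Lemma \ref{lem:sphere}(a). Both $\lambda_l+|s|$ and $\lambda_l+s+s^2/(4\lambda_l)$ are upper bounds for $(s+\lambda_l)_+$. Since $p_l=\lambda_l^2p_L$, it follows that
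$$\E(s_l+\lambda_l)_+\le\lambda_l+\min\{17\sqrt{p_l\delta},\ 70\lambda_lp_L\delta\}.$$
Each entry of the minimum is geometric in $l$ with ratio $4$, so over this group the minima sum to at most $24t$. As $\sum_{l<L}\lambda_l\le1/3$, the group contributes at most
$$\mu\sum_{l<L}\lambda_l+\frac\delta3+24t\le\mu\sum_{l<L}\lambda_l+26\mu t.$$

The three groups total at most $\lambda\mu-78\mu t$. Since $\lambda\le4501$ and $t\ge\delta$, the lemma follows.
\end{proof}

We can now describe all nearly optimal choices of centroids.

\begin{lemma}\label{lem:rigid}
Suppose $F(P_1,\ldots,P_k)\ge F_0-r^{-3}$. Then for each cloud there is an index $i$ such that every point of that cloud has $P_i$ as its unique nearest centroid.
\end{lemma}

\begin{proof}
Let $P$ be any rank-$d$ projector, let $v$ be uniform on the unit sphere of its range, and put $\mu_j=\tr(PP_{X_j})/d$ for $0\le j\le J$. For $x$ drawn from decoy $g$, the variables $\|Px\|^2$ and $\|P_{Z_g}v\|^2$ have the same law. Indeed, both are quadratic forms in a uniform unit vector of $\R^d$, and both have as eigenvalues the squared cosines of the principal angles between the two subspaces. The decoys therefore contribute
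$$\lambda\,\E\sum_g\big(5\|P_{Z_g}v\|^2-4\big)_+$$
to $\Gamma(P)$. Since $\|P_{Z_g}+P_{Z_{g'}}\|_2\le3/2<8/5$ for $g\ne g'$, at most one term is positive. That term is at most $(5\|P_{X_0}v\|^2-4)_+\le\|P_{X_0}v\|^4$. By Lemma \ref{lem:sphere}(a), the decoys contribute at most $\lambda(\mu_0-\mu_0(1-\mu_0)/2)$. Adding Lemma \ref{lem:cloud} for each cloud, and using $b+\sum_{j=0}^J\mu_j=1$, we obtain
\begin{equation}\label{eq:cert}
\lambda-\Gamma(P)\ge\frac\lambda{60}\Big(1-\sum_{j=0}^J\mu_j^2\Big)\ge\frac\lambda{60}\big(1-\max_j\mu_j\big)\ge0.
\end{equation}

Now let $D(x)=\pi(x)+\sum_i(\|P_ix\|^2-\pi(x))_+-\max_i\|P_ix\|^2$. Then $D\ge0$, and
\begin{equation}\label{eq:slack}
\sum_{i=1}^k\big(\lambda-\Gamma(P_i)\big)+\int D\,d\nu=F_0-F(P_1,\ldots,P_k)\le r^{-3}.
\end{equation}
By \eqref{eq:cert} and $\lambda\ge4$, each $P_i$ has a unique \emph{type} $j\in\{0,\ldots,J\}$ for which
$$\|(I-P_{X_j})P_i\|_F^2=d(1-\mu_j)\le15dr^{-3}\le(10r)^{-2}.$$

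Let $x$ lie in layer $l$ of cloud $j$. If $P_i$ has type $j$, then $P_i$ and $P_{X_j}$ have equal rank, so $\|P_i-P_{X_j}\|_2=\|(I-P_{X_j})P_i\|_2\le1/(10r)$. Hence $\|P_ix\|^2\ge u_l-1/5$. If $P_i$ has type $j'\ne j$, then $x\perp X_{j'}$, so $\|P_ix\|^2\le1/5$.

It remains to show that exactly one centroid has type $j$. If two do, then $D\ge\lambda_L-1/5\ge1$ on layer $L$ of cloud $j$. If none does, then $D\ge u_L-\lambda_L-1/5\ge1$ on that layer. The layer has weight at least $1$, so either case contradicts \eqref{eq:slack}.
\end{proof}

To obtain a matrix, draw $n_0=r^{15}$ independent points from each component. Multiply each point by $\sqrt{w/n_0}$, where $w$ is the weight of its component. These vectors form the columns of $B\in\R^{r\times n}$, where $n_0\le n\le2kn_0$. The norm is constant on each component, so
\begin{equation}\label{eq:mass}
\|B\|_F^2=\tr\Sigma\ge J(\bar u+\bar\nu N).
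\end{equation}

\begin{lemma}\label{lem:sample}
With positive probability, all of the following hold.
\begin{enumerate}
\item[(a)] In every optimal partition for $B$, the cloud columns occupy at most $J$ Voronoi sets.
\item[(b)] $\|BB^T-\Sigma\|_2\le r^{-3}$.
\item[(c)] In Case II, any $Jd$ of the sampled sign vectors $y$ form a matrix with smallest singular value at least $\sqrt N/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
On each component, $\max_i\|P_ix\|^2$ lies in $[0,2r]$. It changes by at most $2r\varepsilon$ if each $P_i$ moves by at most $\varepsilon$ in spectral norm. The $k$-tuples of rank-$d$ projectors have an $r^{-7}$-net of size $\exp(O(r^2\log r))$, since their orthonormal bases have $r^2$ entries in total.

For one component and one element of the net, Hoeffding's inequality bounds the probability of a sampling error above $r^{-5}/2$ by $2\exp(-r^3/8)$. So, with probability tending to one as $k\to\infty$, the error is at most $r^{-5}$ for all components and all tuples. The total weight is $O(r)$, and therefore
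$$\Big|\sum_{x\in B}\max_i\|P_ix\|^2-F(P_1,\ldots,P_k)\Big|\le\tfrac12r^{-3}$$
for all tuples. Optimal centroids for $B$ maximize the sum on the left, so they satisfy $F\ge F_0-r^{-3}$. Lemma \ref{lem:rigid} gives (a). The same net argument for a single rank-one projector gives (b).

For (c) we use the following consequence of \cite[Theorem 5.39]{Ver}. There is an absolute $c_1>0$ such that, for $s\le c_1N$, an $N\times s$ matrix of independent signs has smallest singular value at least $\sqrt N/2$ with probability at least $1-2e^{-c_1N}$. In Case II we have $r<k^2$, so $Jd\log n=O(d\sqrt k\log k)=o(N)$. A union bound over at most $n^{Jd}$ subsets gives (c) with probability tending to one.
\end{proof}

\subsection{Error Bounds}

Our first theorem limits every method that selects within an optimal partition.

\begin{theorem}\label{thm:example}
Let $k\ge2$, $d\ge1$, $r=kd$ and $0\le\tau\le1/2$. There is a matrix $A$ with $O(r^{16})$ rows and columns and tail at most $\tau$ such that, for every optimal partition and every admissible $C$,
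$$\kappa(A,C)=O\Big(\frac1k+\theta\Big).$$
If $d\ge k$, then moreover
$$\kappa(A,C)\le\frac1k\Big(1+O\big(k^{-1/2}+\sqrt{k/d}\,\big)\Big).$$
If $\tau>0$, then $A$ has more than $r$ columns, they are linearly independent, and each set of an optimal partition contains at least $d$ of them.
\end{theorem}

\begin{proof}
For $k\ge k_0$, fix $B$ as in Lemma \ref{lem:sample}. For $k<k_0$ take $B=[I_r\ I_r]$. In that range the bounds on $\kappa$ hold by the choice of constants. Form $A$ as in Lemma \ref{lem:pad} with $\epsilon^2=\tau\|B\|_F^2/n$. Then $\|A-A_r\|_F^2\le n\epsilon^2\le\tau\|A\|_F^2$, and the last assertion follows from that lemma.

Let $k\ge k_0$, and let $C$ be admissible for an optimal partition. In the notation of Lemma \ref{lem:pad}, split $G$ into its cloud columns $G_1$ and its decoy columns $G_2$. By Lemmas \ref{lem:pad} and \ref{lem:sample}(a), $G_1$ has at most $Jd$ columns. Since $G_1^TG_2=0$, we have $H=H_1+H_2$, where
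$$0\preceq H_a=G_a(G_a^TG_a+\epsilon^2I)^\dagger G_a^T\preceq G_aG_a^\dagger,\qquad a=1,2.$$
As $\tr H\le r$, Lemmas \ref{lem:pad} and \ref{lem:sample}(b) give
\begin{equation}\label{eq:kappa}
\kappa(A,C)\le\frac{\tr(H_1\Sigma)+\tr(H_2\Sigma)}{\|B\|_F^2}+2r^{-2}.
\end{equation}

\emph{Case I.} By \eqref{eq:Sigma}, $\tr(H_1\Sigma)\le u_1\le d+5\sqrt r$ and $\tr(H_2\Sigma)\le5\lambda k\le25\sqrt r$. By \eqref{eq:mass}, $\|B\|_F^2\ge(k-h)d$. Hence
$$\kappa(A,C)\le\frac{1+30\sqrt{k/d}}{k-\lceil\sqrt k\,\rceil-1}+2r^{-2},$$
which proves both bounds.

\emph{Case II.} Let $\widetilde G$ be $G_1$ with the column scalings removed. By Lemma \ref{lem:sample}(c), $\widetilde G^T\widetilde G\succeq(N/4)I$. Thus
$$\tr(H_1P_X)\le\tr\big[(\widetilde G^T\widetilde G)^{-1}\widetilde G^TP_X\widetilde G\big]\le\frac{4Jdu_L}N,\qquad\tr(H_1P_Y)\le Jd.$$
We have $\bar u\le\bar\nu u_L$ and $u_L/N=O(k^{-4/5}\log k)$. So \eqref{eq:Sigma} and \eqref{eq:mass} give
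$$\frac{\tr(H_1\Sigma)}{\|B\|_F^2}\le\frac{4u_L^2}{N^2}+\frac{Jd}N=O\Big(\frac1k+\theta\Big).$$

For the decoys put $\beta=5\lambda k/\|B\|_F^2$. Since $\lambda\le4501$, $\|B\|_F^2\ge k\theta Lr/4$ and $\log r=O(L)$, we have $\beta=O(1/(\theta R))$. By \eqref{eq:Sigma}, $\tr(H_2\Sigma)/\|B\|_F^2\le\beta$. This is $O(\theta)$ when $\theta=R^{-1/2}$.

Otherwise $\tau>0$ and $\theta^3=1/(\tau R^2)$. Each decoy column of $B$ has squared norm $5\lambda/n_0$, so
$$\tr H_2\le\frac{\|G_2\|_F^2}{\epsilon^2}\le\frac{5\lambda r\,n}{n_0\tau\|B\|_F^2}\le\frac{2r\beta}\tau.$$
On $X_0$, the norm of $\Sigma$ is at most $15\lambda/(2d)=3\beta\|B\|_F^2/(2r)$. Therefore
$$\frac{\tr(H_2\Sigma)}{\|B\|_F^2}\le\frac{3\beta^2}\tau=O\Big(\frac1{\tau\theta^2R^2}\Big)=O(\theta).$$
Substitution in \eqref{eq:kappa} completes the proof.
\end{proof}

The next theorem gives the matching guarantee. It involves no conditioning factor, and it needs only swap-stability.

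\begin{theorem}\label{thm:guarantee}
Let $A$ have tail at most $\tau\le1/2$, and let $C$ be the output of \textsf{PartitionedRPQR} with quota $d=r/k$.
\begin{enumerate}
\item[(a)] For every partition, $\E\kappa(A,C)\ge(1-\tau)^2/(\sqrt k+1)^2$.
\item[(b)] For the partition of a swap-stable configuration, $\E\kappa(A,C)\ge c\,\theta$, where $c>0$ is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $\|A\|_F=1$. Define $w_i,f_i$ as in Lemma \ref{lem:progress}, and let $K=\sum_if_i=\E\kappa(A,C)$. Write $A_r=SA=AT$, where $S$ and $T$ are projectors of rank at most $r$. Let $T_i$ consist of the columns of $T$ indexed by $V_i$. Then $SV_i=AT_i$ and $\sum_i\|T_i\|_F^2\le r$. Put
$$a_i=\|SV_i\|_F^2,\qquad g_i=\sqrt{a_i/w_i}\,\big(\sqrt{a_i}-\sqrt{f_i}\big)_+,$$
with $g_i=0$ if $a_i=0$. Note that $\sum_i(w_i-a_i)\le\tau$. Lemma \ref{lem:progress} with $M=A$ gives $K\ge d\sum_{a_i>0}g_i^2/\|T_i\|_F^2$. By Cauchy--Schwarz,
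\begin{equation}\label{eq:g}
\sum_ig_i\le\sqrt{kK}.
\end{equation}
Since $w_i\le1$, we also have $\sum_ig_i\ge\sum_i(a_i-\sqrt{a_if_i})\ge1-\tau-\sqrt K$. This proves (a).

For (b), let $e_i=\|\Theta_iV_i\|_F^2$ and $e_*=\min_ie_i$. We first show that if $K$ is small, then some centroid is cheap to remove. We have $\Theta_iV_i=V_iT'$ for a projector $T'$ of rank at most $d$. Lemma \ref{lem:progress} with $M=V_i$ gives $w_if_i\ge e_i(\sqrt{e_i}-\sqrt{f_i})_+^2$. As $e_i\le w_i$, this implies
\begin{equation}\label{eq:e}
e_i\le2\sqrt{w_if_i}.
\end{equation}
Moreover $g_i\ge\sqrt{w_i}-\sqrt{w_i-a_i}-\sqrt{f_i}$, so \eqref{eq:g} gives $\sum_i\sqrt{w_i}\le\sqrt k\,(2\sqrt K+\sqrt\tau)$. By \eqref{eq:e} and Cauchy--Schwarz,
\begin{equation}\label{eq:cheap}
ke_*\le\frac1k\Big(\sum_i\sqrt{e_i}\Big)^2\le\frac2k\sum_i\sqrt{f_i}\,\sum_i\sqrt{w_i}\le4K+2\sqrt{K\tau}.
\end{equation}

We next show that a cheap centroid forces the norm to be spread over many sets. Since $\theta\le1$, we may assume $K\le1/1536$. Call $i$ \emph{good} if $w_i>0$, $a_i\ge w_i/4$ and $f_i\le w_i/256$. The $w_i$ with $a_i<w_i/4$ sum to at most $4\tau/3\le2/3$. Those with $f_i>w_i/256$ sum to at most $256K\le1/6$. Hence the $w_i$ with $i$ good sum to at least $1/6$.

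Let $i$ be good, and let $\sigma_l$ be the singular values of $V_i$. By \eqref{eq:e}, $\sum_{l\le d}\sigma_l^2\le w_i/8$, whereas $\sum_{l\le r}\sigma_l^2\ge a_i\ge w_i/4$. So $\sigma_{d+1}^2\ge w_i/(8r)$ and $\sigma_d^2\le w_i/(8d)$. Lemma \ref{lem:split} gives
$$e_*\ge\frac{3w_i}{64r(6+\log_2k)}\ge\frac{w_i}{225R}.$$
Therefore $g_i\ge\sqrt{w_i}/5\ge w_i/(75\sqrt{Re_*})$. Summing over good $i$ and using \eqref{eq:g}, we get $kK\ge1/(450^2Re_*)$. Together with \eqref{eq:cheap}, this yields
$$4K^2+2K^{3/2}\tau^{1/2}\ge\frac1{450^2R}.$$
One of the two terms on the left is at least half the right side. Thus $K\ge cR^{-1/2}$ or $K\ge c\,\tau^{-1/3}R^{-2/3}$, which proves (b).
\end{proof}

In part (b), swap-stability cannot be replaced by convergence of Lloyd's method.

\begin{theorem}\label{thm:lloyd}
Let $k\ge3$, $d\ge1$ and $\varepsilon>0$. There are a matrix $A$ of rank $r=kd$ and a fixed point of Lloyd's method, without ties, at which every admissible $C$ has $\kappa(A,C)\le1/(k-2)+\varepsilon$.
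\end{theorem}

\begin{proof}
Write $\R^r=X\oplus Y\oplus(\R^2\otimes\R^d)$ with $\dim X=d$ and $\dim Y=(k-3)d$, and let $\gamma>0$. Let $V_1$ consist of all vectors of $X\oplus Y$ with coordinates $\pm(1+\gamma)$ in $X$ and $\pm1$ in $Y$. For $i\ge2$ let $V_i=\gamma z_i\otimes I_d$, where the $z_i\in\R^2$ are pairwise nonparallel unit vectors. The centroids are uniquely determined, with ranges $X$ and $z_i\otimes\R^d$. Every column is strictly nearest to its own centroid.

The other sets are orthogonal to $V_1$, so an admissible $C$ captures at most a fraction $(1+\gamma)^2/(k-2)$ of $\|V_1\|_F^2$. Their total squared norm is at most $\gamma^2r$. Let $\gamma\to0$.
\end{proof}

Theorems \ref{thm:example} and \ref{thm:guarantee} together determine the worst case.

\begin{theorem}\label{thm:main}
For $k\ge2$, $d\ge1$, $r=kd$ and $0\le\tau\le1/2$, let $\kappa^*(k,d,\tau)=\inf_A\max_C\kappa(A,C)$. Here $A$ ranges over matrices with tail at most $\tau$, and $C$ over selections that are admissible for some optimal partition of $A$. Up to absolute constant factors,
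$$\kappa^*(k,d,\tau)\asymp\frac1k+\min\left\{\frac1{(r\log r)^{1/2}},\ \frac1{\tau^{1/3}(r\log r)^{2/3}}\right\}.$$
Moreover, $k\,\kappa^*(k,d,\tau)\to1$ as $k\to\infty$, $d/k\to\infty$ and $\tau\to0$.
\end{theorem}

\noindent\textbf{Remark: }In the last regime, the coefficient $1/k$ of Theorem \ref{thm:EO}, with $\zeta$ removed, is asymptotically exact even for optimal partitions and optimal columns. Theorem \ref{thm:example} also rules out relative-error bounds. Once $k$ exceeds an absolute constant, its matrices satisfy
$$\|(I-CC^\dagger)A\|_F^2\ge\tfrac12\|A\|_F^2\ge\frac1{2\tau}\|A-A_r\|_F^2$$
for any $\tau\in(0,1/2]$, and their size is bounded independently of $\tau$. No factor depending only on $k,r,m,n$ can therefore compare the error with $\|A-A_r\|_F$.

\section{Conclusion}

For equal quotas and tail at most $1/2$, we have determined the order of the worst-case fraction captured by \textsf{CVOD}-based column selection. Every partition allows a fraction of order $1/k$, and a fixed point of Lloyd's method may allow no more. Swap-stability adds the term $\theta$. Global optimization of both the partition and the columns improves this worst case by at most a constant factor.

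The constants and the polynomial size of the examples are large and have not been optimized. The results do not cover unequal dimensions or the adaptive variant \textsf{adaptCVOD} of \cite{EO1}. It would also be useful to know how well one can do by choosing the quotas after the partition, since the examples rely on giving a light Voronoi set as many columns as a heavy one.

\end{document}
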